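# Distributed weighted least-squares estimation without unstable transients: how large can a safe step be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed weighted least-squares iterations in which each node tunes its own step size while the iteration is running. We first show that the power-method tuning of Marelli and Fu can amplify the error exponentially in the number of nodes, on networks of degree three with condition number at most 40. We then ask how large the steps can be, after $t$ rounds of communication, if they must never increase the least-squares cost. We assume synchronous rounds, exact arithmetic and a known bound $N$ on the number of unknowns. We give a randomized rule which uses no consensus and which, with high probability, is safe and loses at most a factor $\cosh^2\big((\log N+O(\log t)+O(1))/4t\big)$ against the largest safe common step. Its messages carry $O(\log N)$ numbers per unknown. Among rules that fail with probability at most $1/(2N)$, even with unlimited messages, this factor is asymptotically optimal for infinitely many ratios $t/\log N$. When $\log N\ll t=N^{o(1)}$, its excess over one is asymptotically optimal to within 4%. The rule yields a self-tuning estimator which, with high probability, never overshoots its initial error and attains the asymptotic rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, with a tuning time independent of the network diameter.

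*Keywords:* Distributed estimation; Step-size selection; Power method; Transient stability; Sensor network

## 1. Introduction

State estimation in power grids and localization in sensor networks lead to large weighted least-squares (WLS) problems, in which each node needs only its own part of the solution. Richardson's iteration solves them using messages between neighbors. However, its step size depends on the extreme eigenvalues of the information matrix, which no node knows.

The available ways of choosing the step fall into two groups. Methods in the first group use bounds of Gershgorin type (Baker, Falgout, Kolev, & Yang, 2011; Marelli & Fu, 2015, Theorem 7; T. Yang, George, Qin, Yi, & Wu, 2020). These guarantee stability, but a row-sum bound can exceed the largest eigenvalue by a factor of the order of the square root of the degree. Methods in the second group adapt to the spectrum through network-wide operations. Examples are power iterations normalized by average consensus (P. Yang et al., 2010) or by max-consensus (Oreshkin, Coates, & Rabbat, 2010), and conjugate gradients with global sums (Engelmann & Faulwasser, 2021). Completing one such operation takes at least as many rounds as the diameter. For the related problem in which all nodes share one variable, Kuruzov, Scutari, and Gasnikov (2024) combine line searches with min-consensus.

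Marelli and Fu (2015) proposed a scheme which belongs to neither group. Each node normalizes two power iterations locally, and feeds its own eigenvalue estimates to the running solver. Their simulations show a temporary instability while the estimates settle. This suggests the question studied here. *How bad can this transient be, and how much step length must be given up to exclude it, if the nodes never agree on anything?*

We first show that the transient can be exponential in the number of nodes (Theorem 5). The local normalization hides two max-consensus processes, whose fronts travel at different speeds.

Our main result is a tuning rule which is safe from the start (Theorem 6). Each node inspects only its own history of a randomly initialized power iteration. Different nodes obtain different numbers, and many of them may be far below the largest eigenvalue. Nevertheless, with high probability, the diagonal matrix formed by these numbers dominates the information matrix. With logarithmically many random probes, they exceed the largest eigenvalue by a relative amount of at most about $(\log N/4t)^2$, for $\log N\ll t=N^{o(1)}$. This agrees, including the leading constant, with the tail bound of Kuczyński and Woźniakowski (1992) for the centralized Lanczos method. Theorem 9 shows that, in this range, no distributed rule of comparable reliability improves the constant by more than 4%. It also shows that our bound is asymptotically exact for infinitely many ratios $t/\log N$.

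Finally, we apply the rule twice to obtain node-wise step sizes and momenta (Theorem 10). The resulting time constant tends to about $\sqrt\kappa/2$, compared with $\kappa/2$ for the optimally tuned Richardson iteration.

Several ingredients are known. Probabilistic upper bounds on the largest eigenvalue, computed from global norms, appear in Dixon (1983) and van Dorsselaer, Hochstenbach, and van der Vorst (2001). Trace comparisons between a graph and its balls appear in Jiang, Tidor, Yao, Zhang, and Zhao (2021). Our key lemma uses a device from the theory of double operator integrals (Birman & Solomyak, 2003). The lower bound uses indistinguishability in the model of Linial (1992). To our knowledge, the node-wise certificate, its near-optimality and the exponential transient are new.

Section 2 describes the problem. Section 3 studies the transient. Section 4 presents the safe rule and the lower bound, and Section 5 the resulting estimator. Section 6 concludes. The proofs are collected in the Appendix.

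**Notation 1.** For symmetric matrices, $X\le Y$ means that $Y-X$ is positive semidefinite. We write $\|X\|$ for the operator norm, $\|e\|_X^2=e^TXe$, and $\mathbf 1_j$ for the $j$th coordinate vector. The Chebyshev polynomial of degree $t$ is $T_t$. Logarithms are natural.

## 2. Problem description

Node $i$ of a network of $n$ nodes has a parameter vector $x_i$ and measures $y_i=\sum_jA_{i,j}x_j+v_i$. In stacked form, $y=Ax+v$, where $A$ has full column rank and $v$ has a block diagonal, positive definite covariance $R$. The WLS estimate is
$$\hat x=\Psi^{-1}\alpha,\qquad \Psi=A^TR^{-1}A,\qquad \alpha=A^TR^{-1}y .$$
We take all data to be real. Splitting complex data into real and imaginary parts doubles the dimension and preserves the spectrum.

Fix a block diagonal positive definite preconditioner $\Pi$, for example the Jacobi choice $\Pi_i=\Psi_{i,i}^{-1}$. Let $\Upsilon=\Pi^{1/2}\Psi\Pi^{1/2}$, let $\kappa$ be its condition number, and let $a=\Pi^{1/2}\alpha$. Then $\hat z=\Pi^{-1/2}\hat x$ solves $\Upsilon\hat z=a$. We consider the iteration
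$$z(t+1)=z(t)-\Gamma(t)\big(\Upsilon z(t)-a\big), \tag{1}$$
where $\Gamma(t)$ is diagonal. With $e(t)=z(t)-\hat z$, the quantity $\|e(t)\|_\Upsilon^2$ is the excess of the WLS cost over its minimum. The best common step is $2/(\lambda_{\max}(\Upsilon)+\lambda_{\min}(\Upsilon))$, and it contracts the error by $(\kappa-1)/(\kappa+1)$.

**Assumption 2.** Nodes $i\ne j$ are neighbors if $\Psi_{i,j}\neq0$. Neighbors exchange messages in synchronous rounds, and arithmetic is exact. Each node knows its rows of $\Upsilon$, its entries of $a$, and a common upper bound $N\ge2$ on the number of scalar unknowns.

Thus one round implements one multiplication by $\Upsilon$. With $\Gamma=2U^{-1}$, a step of (1) is nonexpansive in $\|\cdot\|_\Upsilon$ if and only if $\Upsilon\le U$. This motivates the following definitions.

**Definition 3.** A diagonal matrix $U=\operatorname{diag}\{u_j\}$ is *safe* if $\Upsilon\le U$.

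**Definition 4.** In a *$t$-round rule*, each node computes its entries of $U$ from $t$, $N$, the labels and rows of $\Upsilon$ of the nodes within $t$ hops, and random numbers, which may be shared. Labels are distinct elements of $\{1,\dots,N\}$. The rule has *margin* $\mu$ if, on every system with at most $N$ unknowns,
$$\Upsilon\le U\le\mu\|\Upsilon\|I$$
holds with probability at least $1-1/(2N)$. We denote by $\mu_*(t,N)$ the infimum of the margins of all $t$-round rules.

Message sizes and local computation are unrestricted in Definition 4. The number $\mu_*$ is the factor by which safety forces the steps to be shortened, relative to the largest safe common step $2/\|\Upsilon\|$.

## 3. Transient of the ratio estimates

Algorithms 2 and 3 of Marelli and Fu (2015) store normalized quantities. Let $m_i(t)$ and $m_i'(t)$ be the reciprocals of the accumulated normalization factors at Node $i$ in these two algorithms. Undoing the normalization as in their Appendix A.1, and starting time at zero, gives
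$$
\begin{aligned}
b(t+1)&=\Upsilon b(t), & m_i(t+1)&=\max\Big\{\|b_i(t+1)\|,\ \max_{j\in\mathcal S_i}m_j(t)\Big\},\\
c_i(t+1)&=\bar\lambda_i(t)c_i(t)-[\Upsilon c(t)]_i, & m_i'(t+1)&=\max\Big\{\|c_i(t+1)\|,\ \max_{j\in\mathcal S_i}m'_j(t)\Big\}.
\end{aligned}\tag{2}
$$
Here $m_i(0)=m_i'(0)=\|b_i(0)\|=\|c_i(0)\|=1$. The estimates of $\lambda_{\max}$ and $\lambda_{\max}-\lambda_{\min}$, and the step used by Node $i$, are
$$\bar\lambda_i(t)=\frac{m_i(t+1)}{m_i(t)},\qquad \bar\phi_i(t)=\frac{m'_i(t+1)}{m'_i(t)},\qquad \gamma_i(t)=\frac{2}{2\bar\lambda_i(t)-\bar\phi_i(t)} . \tag{3}$$
In our example, $\mathcal S_i$ is the set of nodes within $h$ hops of $i$, including $i$. One has $h=1$ under the description in their appendix and $h=2$ under that in their algorithm box. The next result covers both.

**Theorem 5.** *For every $n\ge5$ there is a connected network of $n$ scalar nodes, with maximum degree three, $\Psi_{i,i}=1$, $\Pi=I$ and $\kappa\le40$, and there are data $y$ and vectors $b(0),c(0)\in\{\pm1\}^n$, with the following property. If (1) is started from zero at any time $t_0\le(n-3)/2$, using the steps (2)–(3), then at some later time $T$,*
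$$\|e(T)\|_\Upsilon\ge\tfrac12\,(1.06)^{\,n-3}\,\|e(t_0)\|_\Upsilon .$$

The network consists of two tightly coupled pairs joined by a long path of very weak links. Both pairs start with essentially the optimal step. The larger value of $\bar\phi$ then reaches the far pair long before the larger value of $\bar\lambda$ does, and in between the step is too long. The initialization is not exceptional: independent random signs produce a suitable one with probability at least $1/16$.

## 4. Distributed design of safe step sizes

### 4.1. Algorithm based on local histories

We state the rule for any positive semidefinite matrix $M$ with the sparsity of $\Upsilon$, since Section 5 applies it to two matrices. The index $j$ now runs over scalar coordinates. Given integers $t,k\ge1$ and $\delta\in(0,1)$, define
$$K=\mathrm e\,(2N/\delta)^{2/k},\qquad \mu=\cosh^2\!\left(\frac{\log(2000\,K^2t^5N)}{4t}\right). \tag{4}$$

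---

**Algorithm A – distributed safe bound for $M$:**

**Initialization:** For each coordinate $j$, its owner draws row $j$ of a matrix $G$ having $k$ columns of independent standard normal entries.

**Main loop:** For $s=1,\dots,t$, the nodes compute $M^sG$ in one round, and store their own rows.

**Output:** From its stored rows, the owner of $j$ forms the function
$$Q_j(c)=\tfrac1k\big\|\mathbf 1_j^T\,T_t(2M/c-I)\,G\big\|^2 ,$$
and sets $u_j=\mu c_j$, where
$$c_j=\sup\{c>0:\ Q_j(c)>2(t+1)K\},\qquad \sup\emptyset=0 .$$

---

Since $Q_j$ is a polynomial in $1/c$, finding $c_j$ is a scalar root-finding problem. Each message carries $k$ numbers per coordinate. Let $M^{(j)}$ be the principal submatrix of $M$ on the nodes within $t$ hops of the owner of $j$.

**Theorem 6.** *Under Assumption 2, with probability at least $1-\delta$, the output of Algorithm A satisfies*
$$M\le U\qquad\text{and}\qquad u_j\le\mu\|M^{(j)}\|\le\mu\|M\|\quad\text{for all } j .$$

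The bound involves neither the diameter, the degrees, nor any spectral gap. If $k\ge2\log(2N/\delta)$, then $K\le \mathrm e^2$. For example, with $N=10^6$, $\delta=10^{-3}$ and $k=43$, formula (4) gives $\mu\le2.13$, $1.14$, $1.015$ and $1.0003$ after $10$, $30$, $100$ and $1000$ rounds.

The following lemma is what allows the nodes to disagree. Let $\nu_j$ be the spectral measure of $M$ at coordinate $j$, so that $\int f\,d\nu_j=[f(M)]_{j,j}$.

**Lemma 7.** *Let $M\ge0$, and let $U=\operatorname{diag}\{u_j\}$ have positive diagonal entries. Then $M\le(1+\eta)U$, where*
$$\eta^2=\sum_j\int_{\lambda>u_j}(\lambda/u_j)^2\,d\nu_j(\lambda).$$

Hence a node does not need to bound the spectrum of $M$. It only needs to bound the tail of its own spectral measure.

**Remark 8.** Forming $Q_j$ from powers of $M$ involves cancellation, and we do not analyze rounding errors. A simpler rule avoids this step by taking a root where (3) takes a ratio:
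$$u_j=\big(KN\,\|\mathbf 1_j^TM^tG\|^2/k\big)^{1/(2t)} .$$
With probability at least $1-\delta$, it satisfies $M\le U\le(K^2N)^{1/(2t)}\|M\|I$. Its excess therefore decays like $1/t$ instead of $1/t^2$. The proof is in Appendix B.2.

### 4.2. Optimality of the margin

Taking $\delta=1/(2N)$ and $k=\lceil2\log(4N^2)\rceil$ in Theorem 6 gives
$$\mu_*(t,N)\le\cosh^2\!\left(\frac{\log(2000\,\mathrm e^4t^5N)}{4t}\right). \tag{5}$$
The next result shows that little or nothing can be gained from longer messages.

**Theorem 9.** *Let $N\to\infty$ and $t=t(N)$.*

*(a) If $q\ge2$ is a fixed integer, $t\sim\log N/(2\log q)$ and $q^{2t}=o(N)$, then*
$$\mu_*(t,N)\to\frac{(q+1)^2}{4q}=\lim\cosh^2\!\left(\frac{\log N}{4t}\right).$$

*(b) If $t/\log N\to\infty$ and $\log t/\log N\to0$, then*
$$0.06\le\liminf\frac{\mu_*(t,N)-1}{(\log N/t)^2}\le\limsup\frac{\mu_*(t,N)-1}{(\log N/t)^2}\le0.0625 .$$

*The lower bounds hold even if the rule is only required to work for scalar nodes, bounded degree and $\Upsilon_{i,i}=1$.*

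## 5. Self-tuning method for WLS estimation

Algorithm A also gives lower bounds on the spectrum, when applied to $I-U^{-1/2}\Upsilon U^{-1/2}$. This matrix is positive semidefinite whenever $U$ is safe, however much the entries of $U$ differ.

---

**Algorithm B – self-tuning WLS estimation:** Fix $k\ge1$ and $\delta\in(0,1)$. Epoch $m=1,2,\dots$ lasts $2t_m$ rounds, where $t_m=2^m$.

**Tuning, during epoch $m$:** Both runs below use fresh probes, $t_m$ rounds and failure probability $\delta/(2t_m)$. Let $\mu_m$ be the corresponding value of (4).

(1) Run Algorithm A on $\Upsilon$, obtaining $U=\operatorname{diag}\{u_j\}$.

(2) Run it on $I-U^{-1/2}\Upsilon U^{-1/2}$, obtaining $\operatorname{diag}\{f_j\}$. Set $l_j=\max\{1-f_j,0\}$ and $r_j=\sqrt{l_j}$.

**Estimation, during epoch $m+1$:** In parallel with the next tuning, run one of the following variants. The estimate is held fixed during epoch 1.

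*Plain variant.* Apply (1) with $\Gamma_{j,j}=2/\big(u_j(1+l_j)\big)$.

*Momentum variant.* Set $w(-1)=w(0)$ equal to the current estimate, iterate
$$w_j(s+1)=w_j(s)+\Big(\frac{1-r_j}{1+r_j}\Big)^2\big(w_j(s)-w_j(s-1)\big)-\frac{4\,[\Upsilon w(s)-a]_j}{u_j(1+r_j)^2},$$
and report $\tfrac12\big(w(s)+w(s-1)\big)$ as the estimate.

---

The second variant is the heavy-ball method of Polyak (1964), except that every coordinate has its own parameters. Below, $e$ denotes the error of the reported estimate, measured in $\|\cdot\|_\Upsilon$.

**Theorem 10.** *Under Assumption 2, with probability at least $1-\delta$, the following hold for all measurements and all initial estimates.*

*(a) In the plain variant, the error never increases. In the momentum variant, it never exceeds its value at the start of the current epoch, and hence never exceeds its initial value.*

*(b) Suppose that $\kappa(\mu_m-1)<1$, and let*
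$$\kappa_m=\frac{\kappa}{1-\kappa(\mu_m-1)},\qquad \rho_m=\frac{\sqrt{\kappa_m}-1}{\sqrt{\kappa_m}+1}.$$
*In epoch $m+1$, each step of the plain variant multiplies the error by at most $(\kappa_m-1)/(\kappa_m+1)$. For every $\rho\in(\rho_m,1]$, the first $s$ steps of the momentum variant multiply it by at most $4\sqrt{\kappa_m}\,\rho^s/(\rho-\rho_m)$.*

*(c) The momentum variant satisfies*
$$\limsup_{t\to\infty}\|e(t)\|_\Upsilon^{1/t}\le\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
*For $\epsilon\in(0,1)$, it also satisfies $\|e(t)\|_\Upsilon\le\epsilon\|e(0)\|_\Upsilon$ for all $t\ge C\sqrt\kappa\log\big(N\kappa/(\delta\epsilon)\big)$, where $C$ is an absolute constant.*

Theorem 10 holds with a single probe, $k=1$. As an illustration, the acyclic power-system example of Marelli and Fu (2015) has $\kappa=5264$. Its time constant under the optimal common step is about $2632$ rounds, while the asymptotic time constant in (c) is about $36$ rounds. These values are obtained from the formulas, not from simulations.

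## 6. Conclusion

Step sizes taken from locally normalized power iterations can cause exponentially large transients. Such transients can be excluded, with high probability, without any agreement among the nodes, because node-wise spectral bounds combine into a matrix inequality. The price is a factor of essentially $\cosh^2(\log N/4t)$ in step length, and this is optimal or nearly so in the ranges covered by Theorem 9. We have not closed the gap between $0.06$ and $0.0625$, and a finite-precision version of Algorithm A remains to be developed.

## Appendix A. Proof of Section 3

**Proof of Theorem 5.** Let $\Upsilon=\Psi$ be symmetric with unit diagonal and with the following nonzero entries above the diagonal:
$$\Upsilon_{1,2}=0.95,\qquad \Upsilon_{n-1,n}=0.5,\qquad \Upsilon_{n-2,n}=\omega,\qquad \Upsilon_{i,i+1}=\omega\quad(2\le i\le n-2).$$
For small $\omega>0$ this matrix is strictly diagonally dominant. It therefore arises from a direct measurement of each $x_i$, together with measurements of $x_i+x_j$ at both ends of each edge.

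Take $b_i(0)=1$, $c_i(0)=(-1)^i$ and $y=A\hat x$, where $\hat x=\mathbf 1_{n-1}+\mathbf 1_n$. Only the relative signs of $b(0)$ and $c(0)$ within the two pairs will matter.

We first set $\omega=0$, keeping the sets $\mathcal S_i$ that correspond to $\omega>0$. Then $\kappa=39$. Let $d_i$ and $d_i'$ be the distances from $i$ to $\{1,2\}$ and to $\{n-1,n\}$, divided by $h$ and rounded up. Put
$$d=d_{n-1}=d_n=\lceil(n-3)/h\rceil,\qquad T=\lfloor5d/2\rfloor .$$

The entries of $b(t)$ are $1.95^t$ on the first pair, $1.5^t$ on the last pair, and $1$ elsewhere. Hence
$$m_i(t)=\max\big\{1.95^{(t-d_i)_+},\ 1.5^{(t-d_i')_+}\big\}.$$
It follows that $1\le\bar\lambda_i\le1.95$ everywhere, and that $\bar\lambda_1=\bar\lambda_2=1.95$. Since $1.3^{5/2}<1.95$, we have $1.95^{t-d}\le1.5^t$ for $t\le T$. So $\bar\lambda_{n-1}(t)=\bar\lambda_n(t)=1.5$ for $t<T$.

At each step before time $T$, the vector $c$ is therefore multiplied by $1.95-0.05=1.9$ on the first pair, by $1.5-0.5=1$ on the last pair, and by a number in $[0,0.95]$ elsewhere. Thus $m_i'(t)=1.9^{(t-d_i)_+}$ for $t\le T$. All denominators in (3) are at least $0.1$ for $t<T$. On the last pair, the step is $1$ for $t<d$ and $20/11$ for $d\le t<T$.

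The initial error $-\hat x$ is an eigenvector with eigenvalue $1.5$, supported on the last pair. It is multiplied by $-1/2$ at each step before time $d$, and by $-19/11$ from then until time $T$. As $t_0\le d$, the total amplification is at least
$$2^{-d}(19/11)^{T-d}\ge(19/11)^{-1/2}\Big(\tfrac12(19/11)^{3/2}\Big)^d\ge0.76\,(1.135)^d\ge0.76\,(1.06)^{n-3}.$$

For fixed $n$ and fixed sets $\mathcal S_i$, all quantities up to time $T$ are continuous in $\omega$ at $0$, because no denominator vanishes. The result follows by taking $\omega=\omega(n)>0$ small enough. ∎

## Appendix B. Proofs of Section 4

### B.1. Proof of Lemma 7

Let $(\lambda_p,\psi_p)$ be orthonormal eigenpairs of $M$, and let $\xi$ be a standard Cauchy variable. Define
$$X=\mathbb E\big[M^{\mathrm i\xi}U^{-\mathrm i\xi}\big],$$
where $M^{\mathrm i\xi}$ is taken to be zero on $\ker M$. This is an average of contractions, so $\|X\|\le1$.

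Since $\mathbb E\,\mathrm e^{\mathrm i\xi s}=\mathrm e^{-|s|}$, we have
$$\psi_p^TX\mathbf 1_j=\min\{\lambda_p/u_j,\ u_j/\lambda_p\}\,\psi_p^T\mathbf 1_j ,$$
where the minimum is $0$ if $\lambda_p=0$. On the other hand, $\psi_p^TMU^{-1}\mathbf 1_j=(\lambda_p/u_j)\,\psi_p^T\mathbf 1_j$.

These two numbers coincide if $\lambda_p\le u_j$. Otherwise they differ by at most $(\lambda_p/u_j)|\psi_p^T\mathbf 1_j|$. Hence the Frobenius norm of $MU^{-1}-X$ is at most $\eta$, and $\|MU^{-1}\|\le1+\eta$. The symmetric matrix $U^{-1/2}MU^{-1/2}$ is similar to $MU^{-1}$, so its eigenvalues are at most $1+\eta$. ∎

### B.2. Proofs of Theorem 6 and Remark 8

Let $\chi$ be a chi-square variable with $k$ degrees of freedom, divided by $k$. Chernoff's method bounds the probabilities of $\chi\le\zeta<1$ and of $\chi\ge\zeta>1$ by $(\zeta\mathrm e^{1-\zeta})^{k/2}$. Using $K^2\le\mathrm e^K$, we get
$$\Pr(\chi\le1/K)\le\frac{\delta}{2N},\qquad\Pr(\chi\ge K)\le\frac{\delta}{2N}. \tag{B.1}$$
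By convexity of the exponential, the second bound also holds for an average of arbitrarily dependent copies of $\chi$. For a fixed polynomial $p$, the variable $\|\mathbf 1_j^Tp(M)G\|^2/k$ is distributed as $\chi\int p^2d\nu_j$.

**Proof of Theorem 6.** *Step 1: the outputs are not too large.* Fix $j$ and put $\sigma=\|M^{(j)}\|$. For polynomials of degree at most $t$, row $j$ of $p(M)G$ does not change if $M$ and $G$ are restricted to the $t$-hop ball. Hence
$$\chi_s=\tfrac1k\|\mathbf 1_j^TT_s(2M/\sigma-I)G\|^2,\qquad s=0,\dots,t,$$
are copies of $\chi$ multiplied by factors at most one. By (B.1), $\sum_s\chi_s\le(t+1)K$ except with probability $\delta/(2N)$.

Let $c\ge\sigma$. The polynomial $T_t(2\lambda/c-1)$ is bounded by one on $[0,\sigma]$. By Parseval's identity, its coefficients $\beta_s$ in the basis $T_s(2\lambda/\sigma-1)$ satisfy $\sum_s\beta_s^2\le2$. The Cauchy–Schwarz inequality gives
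$$Q_j(c)\le2\sum_s\chi_s\le2(t+1)K .$$
Thus $c_j\le\sigma$. If $\sigma=0$, then $Q_j$ is constant and distributed as $\chi$, and the same conclusion follows from (B.1).

*Step 2: the outputs are not too small.* Coordinates with $M\mathbf 1_j=0$ play no role in the inequality $M\le U$, so we delete them. For each remaining $j$, the continuous function
$$q_j(c)=\int T_t(2\lambda/c-1)^2\,d\nu_j(\lambda)$$
tends to $\infty$ as $c\to0$ and to $1$ as $c\to\infty$. Choose a deterministic $c_j^*$ with $q_j(c_j^*)=2(t+1)K^2$. By (B.1), except with probability $\delta/(2N)$, we have $Q_j(c_j^*)>2(t+1)K$, and hence $c_j\ge c_j^*$.

The events of Steps 1 and 2 hold for all $j$ with probability at least $1-\delta$. It remains to prove the deterministic inequality $M\le\mu\operatorname{diag}\{c_j^*\}$.

*Step 3: the certificate.* Let
$$\theta=\frac{\log(2000K^2t^5N)}{2t},\qquad\theta_0=\theta-\frac1t>0,\qquad u_j^*=c_j^*\cosh^2(\theta_0/2).$$
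The polynomial $p_j(\lambda)=T_t(2\lambda/c_j^*-1)$ has all its zeros in $(0,c_j^*)$. So $p_j(\lambda)/\lambda$ is increasing for $\lambda\ge c_j^*$. Since $p_j(u_j^*)=\cosh(t\theta_0)$, we obtain
$$\lambda/u_j^*\le p_j(\lambda)/\cosh(t\theta_0)\qquad\text{for }\lambda>u_j^* .$$
Also,
$$\cosh^2(t\theta_0)\ge\frac{2000K^2t^5N}{4\mathrm e^2}\ge64K^2t^5N .$$
Therefore Lemma 7 applies to $\operatorname{diag}\{u_j^*\}$ with
$$\eta^2\le\frac{2(t+1)K^2N}{64K^2t^5N}\le\frac1{16t^4}.$$
Finally,
$$(1+\eta)\cosh^2\frac{\theta_0}{2}\le\cosh^2\frac{1}{2t}\,\cosh^2\frac{\theta_0}{2}\le\cosh^2\frac\theta2=\mu ,$$
and the result follows. ∎

**Proof of Remark 8.** By (B.1), with probability at least $1-\delta$, every number $\|\mathbf 1_j^TM^tG\|^2/k$ is within a factor $K$ of $[M^{2t}]_{j,j}$. This gives the upper bound on $U$. A positive semidefinite matrix of order at most $N$ is bounded by $N$ times its diagonal part, so $M^{2t}\le U^{2t}$. The Löwner–Heinz inequality states that $0\le X\le Y$ implies $X^s\le Y^s$ for $0<s\le1$. Hence $M\le U$. ∎

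### B.3. Proof of Theorem 9

We use the following result of Marcus, Spielman, and Srivastava (2015). For every $q\ge2$ and $m\ge0$, there is a $(q+1)$-regular bipartite graph with $(2q+2)2^m$ vertices whose second largest adjacency eigenvalue is at most $2\sqrt q$. Let
$$\varphi_q=\arccos\frac{2\sqrt q}{q+1}.$$

**Lemma 11.** *Fix $q\ge2$ and $0<\varphi<\varphi_q$. Let $\ell=\ell(N)$ be one or an even number, and suppose that $\ell q^{2t/\ell}=o(N)$. Then, for all large $N$,*
$$\mu_*(t,N)\ge1/\cos^2(\varphi/\ell).$$

**Proof.** *The system.* Let $H$ be the largest of the above graphs whose number of vertices $n_H$ satisfies $n_H\ell(q+1)/2\le N$. Then $n_H>N/(\ell(q+1))$. Replace each edge by a path of $\ell$ edges. The resulting graph $H_\ell$ is bipartite and has at most $N$ vertices.

Let $P$ be the symmetrically normalized adjacency matrix of $H_\ell$. Let $V$ be one side of the bipartition, chosen to contain the vertices of $H$ when $\ell$ is even. Subscripts that are sets denote principal submatrices. For $\tau>0$, put
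$$\Upsilon=(P^2)_V+\tau I .$$
This is the information matrix obtained by stacking the columns of $P$ indexed by $V$ on top of $\sqrt\tau I$. Its graph has degree at most $q(q+1)$, and $\|\Upsilon\|=1+\tau$. Its diagonal is constant, equal to $1/(q+1)+\tau$ if $\ell=1$ and to $1/2+\tau$ otherwise. Rescaling all matrices below by one constant thus gives unit diagonals, without affecting the argument.

For $i\in V$, let $\Upsilon^{[i]}$ be the principal submatrix on the nodes within $t+1$ hops of $i$. We claim that
$$\|\Upsilon^{[i]}\|\le\cos^2(\varphi/\ell)+\tau . \tag{B.2}$$

*Proof of (B.2).* Let $S$ be the ball of radius $2t+3$ around $i$ in $H_\ell$. Then $\|\Upsilon^{[i]}\|\le\|P_S\|^2+\tau$.

Let $W$ be the set of vertices of $H$ within $H_\ell$-distance $2t+3+\ell$ of $i$. It is contained in a ball of $H$ of radius at most $2+(2t+3)/\ell$. Hence $|W|\le3q^{5+2t/\ell}=o(n_H)$.

Let $P^0$ be the adjacency matrix of $H$ divided by $q+1$. Splitting a unit vector supported on $W$ into its constant and orthogonal parts gives
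$$\lambda_{\max}(P^0_W)\le\cos\varphi_q+|W|/n_H<\cos\varphi$$
for large $N$. Since $P^0_W$ is entrywise nonnegative, the Neumann series shows that the vector $f=(\cos\varphi\,I-P^0_W)^{-1}(1,\dots,1)^T$ is positive. Extend it by zero to the other vertices of $H$. Then $P^0f\le\cos\varphi\,f$ entrywise on $W$.

Put $\vartheta=\varphi/\ell$. Following the classical interpolation of von Below (1985), define $f$ at position $s$ of the path from $v$ to $v'$ by
$$\frac{f(v)\sin((\ell-s)\vartheta)+f(v')\sin(s\vartheta)}{\sin\varphi}.$$
This function is nonnegative, and it is positive on $S$. At an interior vertex of a path, its average over the neighbors equals $\cos\vartheta$ times its value. At $v\in W$, this average is at most
$$f(v)\,\frac{\sin((\ell-1)\vartheta)+\cos\varphi\sin\vartheta}{\sin\varphi}=f(v)\cos\vartheta .$$
So the random-walk matrix of $H_\ell$, restricted to $S$, has spectral radius at most $\cos\vartheta$. This matrix is similar to $P_S$, and (B.2) follows.

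*Indistinguishability.* Consider a rule with margin $\mu$. The matrix $\Upsilon^{[i]}$, with its inherited labels, is itself an admissible system. Node $i$ has the same input in $\Upsilon^{[i]}$ as in $\Upsilon$. Hence, when the rule is run on $\Upsilon$,
$$\Pr\big(u_i>\mu\|\Upsilon^{[i]}\|\big)\le1/(2N).$$
These events, together with the event that $U$ is unsafe, have total probability at most $(N+1)/(2N)<1$. For an outcome outside all of them, (B.2) gives
$$1+\tau=\|\Upsilon\|\le\max_iu_i\le\mu\big(\cos^2(\varphi/\ell)+\tau\big).$$
Letting $\tau\to0$ completes the proof. ∎

**Proof of Theorem 9.** Both upper bounds follow from (5).

For the lower bound in (a), apply Lemma 11 with $\ell=1$ and let $\varphi\to\varphi_q$. The limit is $(q+1)^2/(4q)=\cosh^2(\tfrac12\log q)$.

For (b), take $q=2$ and fix $\zeta\in(0,1)$. Let $\ell$ be the smallest even integer that is at least $2t\log2/((1-\zeta)\log N)$. Then $\ell\,2^{2t/\ell}\le N^{1-\zeta+o(1)}$, so Lemma 11 gives
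$$\mu_*-1\ge\tan^2\frac\varphi\ell\ge(1-o(1))\left(\frac{(1-\zeta)\varphi}{2\log2}\right)^2\left(\frac{\log N}{t}\right)^2 .$$
Let $\zeta\to0$ and $\varphi\to\varphi_2=\arcsin(1/3)$. The constant tends to $(\varphi_2/(2\log2))^2=0.06009\ldots>0.06$. ∎

## Appendix C. Proof of Section 5

**Proof of Theorem 10.** The failure probabilities of all runs add up to $\sum_m\delta/t_m=\delta$. We apply Theorem 6 to each run conditionally on the earlier ones, and work on the event that all of them succeed. This event depends only on the probes.

Fix $m$, and put $\Upsilon'=U^{-1/2}\Upsilon U^{-1/2}$ and $L=\operatorname{diag}\{l_j\}$. We have $0\le L\le I$, and the first run gives
$$(\mu_m\kappa)^{-1}I\le\Upsilon'\le I .$$
The second run gives $I-\Upsilon'\le\operatorname{diag}\{f_j\}$ and $f_j\le\mu_m-1/\kappa$. If $\kappa(\mu_m-1)<1$, then $1-f_j\ge1/\kappa_m>0$ for all $j$. In that case,
$$\kappa_m^{-1}I\le L\le\Upsilon'\le I . \tag{C.1}$$

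*Plain variant.* The matrix $I-\Gamma\Upsilon$ is self-adjoint for $\|\cdot\|_\Upsilon$, and $\Gamma\Upsilon$ is similar to $2(I+L)^{-1}\Upsilon'$. The eigenvalues of the latter always lie in $(0,2]$, which proves (a). Under (C.1), they lie between
$$\min_j\frac{2l_j}{1+l_j}\ge\frac{2}{\kappa_m+1}\qquad\text{and}\qquad\max_j\frac{2}{1+l_j}\le\frac{2\kappa_m}{\kappa_m+1},$$
which proves (b).

*Momentum variant.* Let $g(s)=U^{1/2}(w(s)-\hat z)$ and $\bar g(s)=\tfrac12(g(s)+g(s-1))$. The reported error has norm $\|\bar g(s)\|_{\Upsilon'}$. With $D_\pm=(I\pm L^{1/2})^2$, the iteration reads
$$D_+g(s+1)+(4\Upsilon'-D_+-D_-)g(s)+D_-g(s-1)=0 .$$
For $0<\rho\le1$, substitute $g(s)=\rho^sp(s)$. Then
$$X\big(p(s+1)-2p(s)+p(s-1)\big)+Y\big(p(s+1)-p(s-1)\big)+Zp(s)=0, \tag{C.2}$$
where
$$X=\tfrac12(\rho D_++\rho^{-1}D_-),\qquad Y=\tfrac12(\rho D_+-\rho^{-1}D_-),\qquad Z=4\Upsilon'-D_+-D_-+2X .$$
Define the usual leapfrog energy
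$$E(s)=v^T\big(X-\tfrac14Z\big)v+\bar p^TZ\bar p,\qquad v=p(s)-p(s-1),\quad\bar p=\tfrac12\big(p(s)+p(s-1)\big).$$
Multiplying (C.2) by $(p(s+1)-p(s-1))^T$ shows that $E$ is nonincreasing whenever $Y\ge0$.

For $\rho=1$, we have $Y=2L^{1/2}\ge0$, $Z=4\Upsilon'$ and $X-\tfrac14Z=I+L-\Upsilon'\ge0$. Hence
$$4\|\bar g(s)\|^2_{\Upsilon'}\le E(s)\le E(0)=4\|g(0)\|_{\Upsilon'}^2 ,$$
which proves (a).

Now assume (C.1), and let $\rho\in(\rho_m,1]$. Then $(1-r_j)/(1+r_j)\le\rho_m<\rho$ for all $j$, so $Y\ge0$. Put
$$\Delta=\rho^{-1}\big(\rho(I+L^{1/2})-(I-L^{1/2})\big)^2\ge\rho^{-1}(\rho-\rho_m)^2I .$$
Direct expansion and (C.1) give
$$Z=\Delta+4(\Upsilon'-L)\ge\Delta,\qquad 4X-Z=\Delta+4(I-\Upsilon')\ge\Delta .$$
Therefore
$$E(s)\ge\frac{(\rho-\rho_m)^2}{\rho}\cdot\frac{\|p(s)\|^2+\|p(s-1)\|^2}{2}.$$
Since $p(0)=g(0)$, $p(-1)=\rho g(0)$ and $X\le\rho D_+\le4\rho I$, we also have
$$E(0)\le4\,g(0)^TXg(0)\le16\rho\|g(0)\|^2 .$$
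Combining these bounds,
$$\|\bar g(s)\|\le\rho^{s-1}\,\frac{\|p(s)\|+\|p(s-1)\|}{2}\le\frac{4\rho^s}{\rho-\rho_m}\|g(0)\| .$$
Passing to $\|\cdot\|_{\Upsilon'}$ costs a factor of at most $\sqrt{\kappa_m}$, by (C.1). This proves (b).

*Part (c).* By (4), for every $k\ge1$,
$$\mu_m-1=O\big(\log^2(Nt_m/\delta)/t_m^2\big)\qquad\text{whenever } t_m\ge\log(Nt_m/\delta),$$
with an absolute constant. In particular, $\kappa_m\to\kappa$.

Fix $\rho<1$ larger than $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By (b), the first $s$ steps of every sufficiently late epoch multiply the error by at most a fixed constant times $\rho^s$. Only $O(\log t)$ epochs begin before time $t$, so $\limsup\|e(t)\|_\Upsilon^{1/t}\le\rho$. This gives the first claim.

For the second claim, $t_m\ge C'\sqrt\kappa\log(N\kappa/\delta)$ implies $\kappa_m\le2\kappa$, for a suitable absolute constant $C'$. Then $\rho_m\le1-1/\sqrt{2\kappa}$. Taking $\rho=1-1/(2\sqrt{2\kappa})$ in (b), epoch $m+1$ multiplies the error by at most
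$$16\kappa\exp\big(-2t_m/\sqrt{2\kappa}\big).$$
This is at most $\epsilon$ for some $m$ with $t_m=O\big(\sqrt\kappa\log(N\kappa/(\delta\epsilon))\big)$. That epoch ends before time $8t_m$. By (a), the error at its start is at most the initial error, and the bound at its end persists afterwards. ∎
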